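\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Lrel}{L^{\mathit{rel}}_{\nu,\mu}}
\newcommand{\Lph}{L^{\mathit{ph}}_{\nu,\mu}}
\newcommand{\UTA}{\mathsf{UTA}}
\newcommand{\TA}{\mathsf{TA}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\life}{\mathit{life}}
\newcommand{\reg}{\mathit{reg}}

\title{The Power of Phases: An Expressive Completeness Theorem for a Polyadic Timed Mu-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a timed modal mu-calculus whose expressive power coincides with a complexity class. The logic extends the relativized calculus $\Lrel$: a formula may follow several runs, each in its own time, and may test whether the times elapsed on two runs differ by an integer. For timed automata with updates $x:=d$ and $x:=y+d$, we prove that it defines exactly the properties that are invariant under timed bisimilarity and decidable in time polynomial in the size of the automaton, its number of reachable regions, and $2^n$, where $n$ is the number of clocks. For ordinary timed automata with a fixed bound on the number of clocks and unary constants, it defines exactly the invariant properties decidable in polynomial time. Alternation-free formulas with one freeze clock per run suffice. When the number of automaton clocks is unbounded, we show that the integer test cannot be dropped. The main step is to rebuild an automaton with arbitrarily many clocks from observations of only two states and two points in time.
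\end{abstract}

\section{Introduction}

Timed automata describe systems whose behavior depends on real-valued delays between events \cite{AD}. Many questions about them can be answered on the region graph, a finite quotient of the state space. The standard branching-time notion of equal behavior is timed bisimilarity, which is decidable \cite{Cerans}.

A succession of modal mu-calculi has been designed to specify such behavior, including $T_\mu$ \cite{HNSY}, $L_\nu$ \cite{LLW} and $L_{\nu,\mu}$ \cite{SS}. Bouyer et al.\ \cite{BCL} added relativized time modalities. Fontana and Cleaveland \cite{FC} gave a proof-based model checker for the alternation-free fragment of the resulting logic $\Lrel$. In search of a foundational logic for timed systems, Cleaveland, Keiren and Fontana \cite{CKF} then proved $\Lrel$ strictly more expressive than the earlier calculi and than TCTL. These results compare logics with one another. They do not say which properties are still missing, or whether the process of adding operators ends.

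For untimed systems there are two absolute answers. The modal mu-calculus is the bisimulation-invariant fragment of monadic second-order logic \cite{JW}. Its \emph{polyadic} version \cite{Andersen}, which speaks about tuples of states, defines exactly the bisimulation-invariant polynomial-time properties of finite systems; this is Otto's theorem \cite{Otto}. We know of no earlier counterpart of either result for timed automata. Lange and Lozes \cite{LL} questioned whether polyadic model checking is even decidable on any popular class of infinite-state systems. Timed automata also pose a specific obstacle: a formula has a fixed number of clocks, while the automata have arbitrarily many. The known characteristic formulas \cite{AIPP,LLW} use a formula clock for every automaton clock.

The main contribution of this paper is a real-time counterpart of Otto's theorem (Theorem~\ref{thm:main}, Section~\ref{s:main}). Our logic $\Lph$ is the polyadic version of $\Lrel$ with one new atomic test, which says that two runs are \emph{in phase}. The cost of an automaton with $n$ clocks is the product of its size, its number of reachable regions, and $2^n$. We prove that $\Lph$ defines exactly the timed-bisimulation-invariant properties decidable in time polynomial in this cost. This holds for automata with clock updates and any number of clocks, and for ordinary automata with a fixed bound on the number of clocks. On these classes, no further invariant operator can add expressive power unless model checking becomes more than polynomially costlier.

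We also show that freeze clocks do not overcome the obstacle. Without the in-phase test, formulas with $k$ freeze clocks per run fail to distinguish certain non-bisimilar automata with $2k+3$ clocks, however many runs they follow (Theorem~\ref{thm:lower}). With the test, six runs with one freeze clock each characterize any timed automaton (Corollary~\ref{cor:char}).

The proof follows the method of capturing a complexity class by inverting a definable invariant \cite{OttoBook}. The new work is the invariant and its inversion, given in Section~\ref{s:phases}; Section~\ref{s:formulas} combines them with Otto's theorem. We use the automorphisms of $(\mathbb R,<,+1)$ in the manner of Boja\'nczyk and Lasota \cite{BL}, and our critical phases resemble the least supports of sets with atoms, over which mu-calculi are studied in \cite{KL}. Letting runs advance separately recalls the local-time semantics of \cite{BJLY}. The closest automaton construction is that of Guha et al.\ \cite{GNA}, which minimizes the number of clocks up to timed bisimilarity in doubly exponential time. Ours does so in singly exponential time as a by-product.

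\section{Background}

\subsection{Timed Automata}

Fix finite sets $\Sigma$ of actions and $AP$ of atomic propositions. A \emph{clock constraint} is a conjunction of comparisons $x\bowtie d$, where $x$ is a clock, $d\in\mathbb N$, and ${\bowtie}\in\{<,\le,>,\ge\}$.

\begin{definition}[Timed automaton]
A \emph{timed automaton} $A$ has finitely many locations, an initial location $l_0$, and a nonempty finite set of clocks. Each location has an invariant, which is a clock constraint, and a set of propositions. Each of the finitely many edges has a source, an action, a guard (a clock constraint), an update, and a target. An update simultaneously assigns to every clock either $d$ or $y+d$, where $y$ is a clock and $d\in\mathbb N$. The automaton is \emph{ordinary} if its updates only reset clocks to $0$ or leave them unchanged. We write $\UTA$ for the class of all these automata, and $\TA_n$ ($n\ge1$) for the ordinary ones with at most $n$ clocks.
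\end{definition}

A state $(l,\nu)$ consists of a location and a clock valuation satisfying its invariant. We assume that $(l_0,0)$ is a state. Delays and action steps are as usual: a delay must respect the invariant, and an action step must satisfy the guard and lead to a state. A \emph{timed bisimulation} relates states with the same propositions and matches, in both directions, each action by the same action and each delay by the same delay. We write $A\sim B$ if the initial states are timed bisimilar.

Let $M$ be the largest constant in the guards and invariants of $A$. Clock values above $M$ are indistinguishable, and we write $\infty$ for all of them. A \emph{region} specifies a location, the clocks that are $\infty$, the integer parts of the others, and the order among $0$ and their fractional parts. The region construction of \cite{AD} remains valid for the updates above \cite{BDFP}.

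\begin{definition}[Cost, behavioral property]
The \emph{cost} of an automaton with $n$ clocks is $\|A\|=|A|\cdot\reg(A)\cdot2^n$. Here $|A|$ is the length of its description with constants in unary, and $\reg(A)$ is its number of reachable regions. A subset $P$ of a class $\mathcal C$ of automata is \emph{behavioral} if it is closed under $\sim$ within $\mathcal C$.
\end{definition}

The factor $2^n$ also occurs in the standard bound on the number of regions \cite{AD}. On $\TA_n$, the cost is polynomial in $|A|$.

\subsection{Timed Logic $\Lph$}

A \emph{phase} is a point of the circle $\Tt=\mathbb R/\mathbb Z$. A \emph{configuration} $c=(l,\nu,\tau)$ is a state together with a phase $\tau=\tau(c)$, which records elapsed time modulo one. Actions preserve the phase. A delay $\delta$ adds $\delta$ to it; we denote the result, if the delay is admissible, by $c+\delta$. The initial configuration is $c_0=(l_0,0,0)$. An \emph{extended configuration} also has a valuation of freeze clocks $z,z',\dots$, which the automaton does not use.

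\begin{definition}[$\Lph$ syntax]
The formulas of \emph{dimension} $m$ are given by
\begin{align*}
\psi::={}&p_i\mid z_i\bowtie d\mid i\equiv j\mid Y\mid\neg\psi\mid\psi\vee\psi\\
&\mid\dia{a}_i\psi\mid\exists^i_{\psi}\psi\mid z_i.\psi\mid\{\sigma\}\psi\mid\mu Y.\psi,
\end{align*}
where $i,j\in\{1,\dots,m\}$ and $\sigma$ maps $\{1,\dots,m\}$ to itself. In $\mu Y.\psi$, the variable $Y$ occurs only under even numbers of negations. A formula is \emph{phase-free} if it does not use $\equiv$.
\end{definition}

Formulas are interpreted on tuples $(w_1,\dots,w_m)$ of extended configurations, called \emph{components}. An operator indexed by $i$ concerns $w_i$ alone. Thus $z_i\bowtie d$ tests, and $z_i.\psi$ resets, the freeze clock $z$ of $w_i$. The formula $\exists^i_{\psi_1}\psi_2$ holds if $w_i$ admits a delay $\delta\ge0$ after which $\psi_2$ holds, while $\psi_1$ holds after every shorter delay. The freeze clocks of $w_i$ advance with it, and the other components stand still. The formula $\{\sigma\}\psi$ holds if $\psi$ holds at $(w_{\sigma(1)},\dots,w_{\sigma(m)})$. We write $\{i\leftarrow j\}$ for overwriting $w_i$ by $w_j$, and $\{i\leftrightarrow j\}$ for exchanging them. The test $i\equiv j$ holds if $w_i$ and $w_j$ have the same phase. Finally, $\mu$ is the least fixpoint.

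We use the duals $\wedge$, $[a]_i$, $\forall^i$ and $\nu$, and write $\exists^i\psi$ for the unrelativized modality $\exists^i_{\mathit{true}}\psi$. A formula is \emph{alternation-free} if, in negation normal form, no fixpoint variable is free in a fixpoint subformula of the opposite parity. For closed $\psi$, we write $A\models\psi$ if $\psi$ holds when every component is $c_0$ with all freeze clocks $0$.

The phase-free formulas of dimension one form $\Lrel$, except that we exclude tests of the automaton's own clocks, which are not behavioral. Omitting all timed constructs gives the polyadic mu-calculus.

\begin{example}[Timed bisimilarity]\label{ex:bis}
For two components in phase, the formula
\begin{align*}
\mathit{Bis}=\nu Y.\ &\textstyle\bigwedge_p(p_1\to p_2)\wedge\bigwedge_a[a]_1\dia{a}_2Y\wedge\{1\leftrightarrow2\}Y\\
&\wedge z_1.\forall^1\bigl(z_1\ge1\vee z_2.\exists^2(z_2<1\wedge1\equiv2\wedge Y)\bigr)
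\end{align*}
says that their states are timed bisimilar. Indeed, two delays below $1$ that start and end in phase are equal, and longer delays are sums of such delays.
\end{example}

\section{The Expressive Power of $\Lph$}\label{s:main}

We begin with the upper bound, which is proved in Appendix~\ref{a:warps}.

\begin{lemma}\label{lem:upper}
Every closed $\Lph$ formula defines a behavioral subset of $\UTA$ that is decidable in time polynomial in $\|A\|$.
\end{lemma}

\begin{theorem}[Expressive Completeness]\label{thm:main}
Let $\mathcal C$ be $\UTA$, or $\TA_n$ for a fixed $n$. For $P\subseteq\mathcal C$, the following are equivalent.
\begin{enumerate}
\item $P$ is behavioral and decidable on $\mathcal C$ in time polynomial in $\|A\|$.
\item $P$ is defined on $\mathcal C$ by an $\Lph$ formula.
\item $P$ is defined on $\mathcal C$ by an alternation-free $\Lph$ formula with one freeze clock per component, no constants other than $0$ and $1$, and no relativization.
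\end{enumerate}
In particular, on $\TA_n$ with unary constants, $\Lph$ defines exactly the behavioral polynomial-time properties.
\end{theorem}

\textbf{Scope.} On $\UTA$, one formula serves for all numbers of clocks. The normal form in (3) may require a larger dimension than the formula in (2). For ordinary automata with unboundedly many clocks, (2) still implies (1) and (3), but we do not claim that (1) implies (2). Our proof replaces $A$ by a bisimilar automaton of small cost, and without updates that automaton has to store clock names and offsets in its locations.

The next theorem, proved in Appendix~\ref{a:lower}, shows why the new test is needed.

\begin{theorem}[Freeze Clocks Do Not Suffice]\label{thm:lower}
Let $|\Sigma|\ge2$. There is an $\Lph$ formula $\mathit{Sep}$ with the following property. For every $k$, there are ordinary automata $A_k\not\models\mathit{Sep}$ and $B_k\models\mathit{Sep}$, with $2k+3$ clocks, that agree on all phase-free formulas, of any dimension, with at most $k$ freeze clocks per component. Hence Theorem~\ref{thm:main} for $\UTA$ fails for phase-free formulas.
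\end{theorem}

Here, as in the syntax, all components use the same $k$ clock names.

\section{Recovering Clocks: A Phase-Based Approach}\label{s:phases}

A formula cannot read the clocks of an automaton. This section shows that the clocks that matter can nevertheless be recovered from behavior, one at a time. The proofs are in Appendix~\ref{a:recon}.

\subsection{The Probe Structure}

Call a delay \emph{short} if it lies in $(0,1)$.

\begin{definition}[Probe structure]
The Kripke structure $\Kk(A)$ has worlds $(c,e,u,v)$, where $c,e$ are configurations and $u,v$ are phases. Its propositions give the atomic propositions of $c$, and the equalities and cyclic order among the four phases $\tau(c),\tau(e),u,v$. It has the following relations:
\begin{itemize}
\item for each $a\in\Sigma$, the configuration $c$ takes an $a$-step;
\item $\mathit{wait}$: the configuration $c$ takes a short delay;
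\item $\mathit{guess}$: the phase $v$ is replaced by an arbitrary phase;
\item one relation for each \emph{rearrangement}, which fills the first two places with chosen members of $c,e$ and the last two with chosen members of the four phases, repetitions allowed.
\end{itemize}
The root is $(c_0,c_0,0,0)$. We write $\approx$ for ordinary bisimilarity on $\Kk(A)$, and $Q(A)$ for the quotient by $\approx$ of the part reachable from the root.
\end{definition}

The signature is finite and independent of $A$. The reachable worlds are those in which $c$ and $e$ are reachable. We abbreviate $(c,c,u,u)$ by $(c,u)$, $(c,e,\tau(c),\tau(c))$ by $(c,e)$, and $(c,c)$ by $c$. The class of $c$ is its \emph{type}.

\begin{lemma}\label{lem:Q}
$Q(A)$ is finite and computable in time polynomial in $\|A\|$. If $A\sim A'$, then $Q(A)$ and $Q(A')$ are isomorphic.
\end{lemma}

\subsection{Critical Phases}

\begin{definition}[Critical phase]
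A phase $u\ne\tau(c)$ is \emph{critical} for $c$ if $(c,u)\approx(c,u')$ implies $u'=u$. The set of critical phases is $C(c)$.
\end{definition}

The \emph{mark} of a clock $x$ with $\nu(x)\ne\infty$ is the phase $\tau(c)-\nu(x)$, at which $x$ is an integer. Let $X(c)$ be the set of marks. Marks depend on how the automaton is written, whereas critical phases depend only on its behavior.

\begin{example}
Suppose a location has a single edge, with action $a$ and guard $x<1$. It leads, without resets, to a location where $b$ is enabled when $y=1$. There are no invariants. At phase $0$ with $x=0.7$ and $y=0.2$, both marks $0.3$ and $0.8$ are critical. After a delay of $0.3$ no action can ever occur. The phase $0.8$ is then still a mark but is no longer critical.
\end{example}

\begin{lemma}[Positions]\label{lem:pos}
$C(c)\subseteq X(c)$. List the critical phases as $u_1,\dots,u_r$, going around the circle from $u_0=\tau(c)$. Put $\pos_c(u_j)=2j$, and $\pos_c(u)=2j+1$ for $u$ in the open arc that follows $u_j$. Then:
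\begin{enumerate}
\item if $\pos_c(u)=\pos_c(u')$, then $(c,u)\approx(c,u')$;
\item if $(c,u)\approx(c',u')$, then $\pos_c(u)=\pos_{c'}(u')$ and $|C(c)|=|C(c')|$.
\end{enumerate}
\end{lemma}

So critical phases have numbers that bisimilarity respects, however many of them there are. These numbers will replace clock names.

\begin{lemma}[Inheritance]\label{lem:inherit}
If $c\to e$ is an action step or a short delay, then $C(e)\subseteq C(c)\cup\{\tau(c)\}$.
\end{lemma}

Let $\varepsilon(c)\in(0,1)$ be the forward distance from $\tau(c)$ to $u_1$, and let $\varepsilon(c)=1$ if $C(c)=\emptyset$. Call $c$ \emph{steady} if, for all $0<\delta<\varepsilon(c)$, the configuration $c+\delta$ exists, $c+\delta\approx c$, and $C(c+\delta)=C(c)$. Otherwise $c$ is \emph{transient}.

\begin{lemma}[Waiting]\label{lem:wait}
\begin{enumerate}
\item If $c$ admits a positive delay, then all $c+\delta$ with $0<\delta<\varepsilon(c)$ exist and are steady. Neither the class of $(c,c+\delta)$ nor the set $C(c+\delta)$ depends on this $\delta$.
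\item Whether $c$ is steady depends only on its type.
\item If $c$ is transient, then $\tau(c)\in X(c)$.
\end{enumerate}
\end{lemma}

\subsection{Rebuilding the Automaton}

These lemmas suggest an automaton whose locations are types. It has one clock for each critical phase, and one more when the type is transient. The running time below is measured in $|Q(A)|$, which can be far smaller than $\|A\|$.

\begin{theorem}[Reconstruction]\label{thm:recon}
There is an algorithm that, given only $Q(A)$ for some $A\in\UTA$, outputs $B\in\UTA$ with $B\sim A$. Both its running time and $\|B\|$ are polynomial in $|Q(A)|$. The number $N$ of clocks of $B$ is at most that of $A$. An ordinary automaton $B'\sim A$ with $N$ clocks can be computed in time $N!\cdot|Q(A)|^{O(N)}$.
\end{theorem}

\section{From Algorithms to Formulas}\label{s:formulas}

We use Otto's theorem \cite{Otto} in an alternation-free form, and then translate the resulting formula into $\Lph$. The proofs for this section, and the proof of Theorem~\ref{thm:main}, are in Appendix~\ref{a:complete}.

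\begin{lemma}\label{lem:otto}
Over a finite signature, every bisimulation-closed polynomial-time class of finite rooted Kripke structures is defined by an alternation-free formula of the polyadic mu-calculus, evaluated with all components at the root.
\end{lemma}

Say that \emph{time can pass} in $A$ if some reachable state admits a positive delay.

\begin{lemma}\label{lem:trans}
For every closed polyadic formula $\varphi$ of dimension $m$ over the signature of $\Kk(A)$, there is an $\Lph$ formula $\widehat\varphi$ of dimension $4m+2$ such that, for all $A$, $A\models\widehat\varphi$ if and only if time can pass in $A$ and $Q(A)\models\varphi$. If $\varphi$ is alternation-free, then $\widehat\varphi$ has the form in Theorem~\ref{thm:main}(3).
\end{lemma}

An algorithm for $P$, run on the output of Theorem~\ref{thm:recon}, becomes a polynomial-time algorithm on $Q(A)$. The two lemmas turn it into a formula. The same tools have two further consequences.

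\begin{corollary}\label{cor:char}
For every $A\in\UTA$ there is an $\Lph$ formula of dimension six, with one freeze clock per component, that holds of exactly the automata timed bisimilar to $A$.
\end{corollary}

\begin{corollary}\label{cor:min}
Given $A\in\UTA$, an ordinary automaton timed bisimilar to $A$ with the least positive number of clocks can be computed in time $2^{|A|^{O(1)}}$.
\end{corollary}

\section{Conclusion}

We have characterized the behavioral properties that can be decided in time polynomial in $\|A\|$, for automata with updates and for ordinary automata with a bounded number of clocks. They are the properties definable in the polyadic timed mu-calculus with an in-phase test. In this logic, the restriction to alternation-free formulas adopted in \cite{FC} loses no expressive power.

Future work includes extending the zone-based proof rules of \cite{FC} to several components and the in-phase test. It also remains to find a logic that matches the classical region bound on ordinary automata with unboundedly many clocks.

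\appendix

\section{Warps and Model Checking}\label{a:warps}

A \emph{warp} is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(s+1)=\pi(s)+1$. It acts on phases. It also acts on an (extended) configuration of phase $s+\mathbb Z$, by replacing each finite clock value $y$ with $\pi(s)-\pi(s-y)$. This map on clock values is increasing, fixes $0$, and commutes with adding integers. We use four facts.

\begin{description}
\item[(W1)] Warps preserve regions and action steps, and $X(\pi c)=\pi X(c)$. Moreover $\pi(c+\delta)=\pi c+\delta'$, where $\delta'=\pi(s+\delta)-\pi(s)$. The map $\delta\mapsto\delta'$ is an increasing bijection that fixes the integers.
\item[(W2)] A bijection between finite sets of phases that preserves cyclic order extends to a piecewise linear warp. A warp that fixes $\tau(c)$ and every mark of $c$ fixes $c$. In particular, a warp fixing phase $0$ preserves reachability.
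\item[(W3)] Any step $c\to e$ satisfies $X(e)\subseteq X(c)\cup\{\tau(c)\}$.
\item[(W4)] If a run lasts longer than $M$ and takes no action at phase $u$, then $u$ is not a mark of its last configuration.
\end{description}

The first three follow from the definitions. For (W4), trace a clock with mark $u$ backwards through the updates. It cannot originate in an assignment $x:=d$, since that would occur at phase $u$. So its value is at least the duration of the run, and is therefore $\infty$.

A \emph{matching} is a relation $Z$ between extended configurations of two automata such that, whenever $wZw'$:
\begin{itemize}
\item $w$ and $w'$ satisfy the same propositions and freeze-clock constraints;
\item they remain related when the same freeze clock is reset in both;
\item each action step of either is matched by the same action of the other, leading into $Z$;
\item some increasing bijection $h$ between their sets of admissible delays satisfies $(w+\delta)\,Z\,(w'+h(\delta))$ for all admissible $\delta$.
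\end{itemize}

\begin{lemma}\label{lem:match}
Tuples related componentwise by a matching satisfy the same closed phase-free formulas. If related configurations always have equal phases, the tuples satisfy the same closed formulas.
\end{lemma}

\begin{proof}
Call two sets of tuples, one for each automaton, compatible if related tuples belong to both or to neither. Atomic formulas define compatible sets. Boolean operations, $\{\sigma\}$, resets and action modalities preserve compatibility. So does $\exists^i_{\psi_1}\psi_2$, because $h$ maps the delays below $\delta$ onto those below $h(\delta)$. Unions preserve compatibility, so transfinite induction on approximants covers $\mu$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:upper}]
Relating extended configurations with timed bisimilar states, equal phases and equal freeze valuations gives a matching. So the property is behavioral.

Fix a formula of dimension $m$ with $k$ freeze clocks, and replace freeze values above its largest constant by $\infty$. Consider the tuples whose states lie in reachable regions. This set is closed under warps and under all operations of the logic.

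Given a tuple, list its phases and marks, including those of freeze clocks, in cyclic order. Label each point with its roles: phase of component $i$, mark of some automaton clock of component $i$, or mark of a given freeze clock of component $i$. The result is a cyclic word of length at most $m(n+k+1)$ over a fixed alphabet. By (W2), this word, the $m$ regions, and the integer parts of the freeze clocks determine the tuple up to a warp. Hence there are at most $\reg(A)^m\,2^{O(n)}$ orbits under warps, which is polynomial in $\|A\|$.

By (W1), each operator maps unions of orbits to unions of orbits. Tests, actions, resets and $\{\sigma\}$ are computed directly on the descriptions above. While component $i$ waits, its phase moves around the circle, and every other point stays in place or disappears. As in a region graph, each orbit is occupied for an instant or an open interval and determines the next one. We evaluate $\exists^i_{\psi_1}\psi_2$ along this sequence. Each fixpoint stabilizes after polynomially many iterations, and the nesting depth is fixed. \qed
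\end{proof}

\section{Proofs of the Reconstruction Results}\label{a:recon}

\subsection{Critical Phases}

\begin{proof}[of Lemma~\ref{lem:Q}]
By (W1), warps are automorphisms of the unrooted structure $\Kk(A)$. So $w\approx\pi w$ for every world $w$, and $\Kk(A)$ is bisimilar to its quotient by orbits. We compute the reachable part of that quotient as in Lemma~\ref{lem:upper} and minimize it. If $A\sim A'$, relate worlds with equal phases and timed bisimilar states in corresponding places. This is a bisimulation relating the roots. \qed
\end{proof}

We use two properties of $\approx$ repeatedly. Equivalent worlds stay equivalent under a rearrangement. A phase guessed on one side can be \emph{answered} on the other so that the worlds stay equivalent. Note also that $C(\pi c)=\pi C(c)$.

\begin{proof}[of Lemma~\ref{lem:pos}]
On $\Tt\setminus\{\tau(c)\}$, write $u\prec u'$ if $u$ is met first when going around from $\tau(c)$. Call $u,u'$ \emph{alike} if $(c,u)\approx(c,u')$. The marks cut $\Tt\setminus\{\tau(c)\}$ into at most $2n+1$ cells, each a mark or an open arc. By (W2), phases in one cell are alike. Thus $C(c)\subseteq X(c)$.

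Let $h_c(u)$ be the greatest length of a sequence $v_1\prec\dots\prec v_h=u$ in which no two consecutive terms are alike. It is at most $2n+1$. Suppose $(c,u)\approx(c',u')$. We copy such a sequence from right to left, starting with $v'_h=u'$. Given $(c,v_i)\approx(c',v'_i)$, answer $v_{i-1}$ to obtain
\[(c,c,v_i,v_{i-1})\approx(c',c',v'_i,v'_{i-1}).\]
Then $v'_{i-1}\prec v'_i$ and $(c,v_{i-1})\approx(c',v'_{i-1})$. Consecutive terms of the copy are again not alike. By symmetry, $h_c(u)=h_{c'}(u')$.

If $u\prec v\preceq u'$ and $v$ is not alike to $u$, then $h_c(u')>h_c(u)$, so $u'$ is not alike to $u$ either. Hence the classes of alike phases are intervals, and $h_c(u)$ is the rank of the class of $u$.

Suppose a class contains $u\prec u'$. Any member is alike to $u$, so answering $u'$ gives a later member. Symmetrically, there is an earlier member. Each class is therefore a single point or an open arc. In a finite partition of an open arc into points and open arcs, the two kinds alternate, beginning and ending with an arc. So $h_c=\pos_c$ away from $\tau(c)$, and position $0$ is recognized by a proposition. Finally, answering an arbitrary phase shows that $c$ and $c'$ have the same positions, and thus equally many critical phases. \qed
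\end{proof}

Answering a single phase and applying Lemma~\ref{lem:pos} to both configurations gives the following fact.
\begin{description}
\item[(P)] The class of $(c,e)$ determines the types of $c$ and $e$, and the set of pairs $\{(\pos_c(u),\pos_e(u)):u\in\Tt\}$.
\end{description}
Matching a step from the world $c$ and rearranging gives a second fact.
\begin{description}
\item[(S)] If $c\approx c'$ and $c\to e$ is an $a$-step or a short delay, there is a step $c'\to e'$ of the same kind with $(c,e)\approx(c',e')$.
\end{description}

\begin{proof}[of Lemma~\ref{lem:inherit}]
Let $u\in C(e)$ with $u\ne\tau(c)$, and let $(c,u')\approx(c,u)$. Matching the step gives $c\to e'$ with $(e',u')\approx(e,u)$. By Lemma~\ref{lem:pos} and (W3),
\[u'\in C(e')\subseteq X(e')\subseteq X(c)\cup\{\tau(c)\}.\]
So only finitely many phases are alike to $u$ for $c$. Its class is not an arc, and hence $u\in C(c)$. \qed
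\end{proof}

\begin{proof}[of Lemma~\ref{lem:wait}]
Write $\tau=\tau(c)$.

(1) Choose an admissible $\delta_0\in(0,\varepsilon(c))$, and let $0<\delta<\varepsilon(c)$. By Lemma~\ref{lem:pos}, $(c,\tau+\delta_0)\approx(c,\tau+\delta)$. In the first world, the delay $\delta_0$ brings $c$ to the stored phase. The matching short delay must do the same in the second world, so it is $\delta$. Thus $c+\delta$ exists and $(c,c+\delta)\approx(c,c+\delta_0)$.

By Lemma~\ref{lem:inherit}, the critical phases of $c+\delta$ have even positions relative to $c$. An even position names a single phase, so (P) gives $C(c+\delta)=C(c+\delta_0)$. Now put $e=c+\delta$. We have shown that sufficiently small delays preserve the type and critical phases of $e$. Applying the argument above to $e$ extends this to all delays below $\varepsilon(e)$. So $e$ is steady.

(2) Let $c$ be steady, $c'\approx c$, and $0<\delta<\varepsilon(c)$. By (S), $(c,c+\delta)\approx(c',c'+\delta')$ for some short $\delta'$. By (P) and Lemma~\ref{lem:inherit}, $\delta'<\varepsilon(c')$, $c'+\delta'\approx c'$ and $C(c'+\delta')=C(c')$. By (1), $c'$ is steady.

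(3) Suppose $\tau\notin X(c)$. For small $\delta$, some warp fixes every mark and moves $\tau$ to $\tau+\delta$. It maps $c$ to $c+\delta$ and fixes $C(c)$ pointwise. By (1), $c$ is steady. \qed
\end{proof}

\subsection{The Automaton}

\begin{proof}[of Theorem~\ref{thm:recon}]
Write $Q=Q(A)$. We consider only reachable configurations. Let $T\le|Q|$ be the number of their types. The \emph{slots} of $c$ are the numbers $1,\dots,|C(c)|$, together with $0$ if $c$ is transient. Slot $j$ names the phase $u_j$. The slots depend only on the type. By Lemmas~\ref{lem:pos} and~\ref{lem:wait}(3), they name distinct marks. Let $N$ be the largest number of slots of a type, or $1$ if there are none. Then $N\le n$.

\medskip\noindent\textbf{Step 1: $2^N\le4|Q|$.}
Let $c$ have $r$ critical phases. For each set $D$ of nonzero critical phases, choose a warp $\pi$ that fixes $0$ and $C(c)\setminus D$ pointwise and moves the members of $D$ slightly, off $C(c)$. Then $\pi c$ is reachable, and $C(c)\cap C(\pi c)=C(c)\setminus D$. By (P), the worlds $(c,\pi c)$ are pairwise inequivalent. So $2^{r-1}\le|Q|$, and $c$ has at most $r+1$ slots.

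\medskip\noindent\textbf{Step 2: The type graph.}
We call the following steps $c\to e$ \emph{basic}.
\begin{itemize}
\item An action step. Here $C(e)\subseteq C(c)$ by Lemma~\ref{lem:inherit}, since $\tau(c)=\tau(e)\notin C(e)$.
\item A delay in $(0,\varepsilon(c))$ from a transient $c$. Here $e$ is steady and $C(e)\subseteq C(c)\cup\{\tau(c)\}$.
\item A \emph{crossing}, which is the delay $\varepsilon(c)$ from a steady $c$ with $C(c)\ne\emptyset$. Here $\tau(e)=u_1$. Applying Lemma~\ref{lem:inherit} both from $c$ and from $c+\varepsilon(c)/2$ gives $C(e)\subseteq C(c)$.
\end{itemize}
After an action step, we declare slot $0$ of $e$, if present, to be \emph{new}. Every other slot $j$ of $e$ names the same phase as a unique slot $\kappa(j)$ of $c$, and $\kappa$ is injective. The step defines an edge from the type of $c$ to the type of $e$, labeled with $\kappa$ and with the action or ``time''. Call the resulting graph $H$. By (S) and (P), \emph{every configuration of type $t$ realizes every edge leaving $t$}. By Lemma~\ref{lem:wait}(1), a type has at most one time edge.

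The graph $H$ is computable from $Q$ in polynomial time. Types and the classes of worlds $(c,u)$ are images of rearrangements. Draw an arc from the class of $(c,u)$ to that of $(c,v)$ if they differ and $u\prec v$; these arcs can be read from the classes of worlds $(c,c,u,v)$. By the proof of Lemma~\ref{lem:pos}, a positive $\pos_c(u)$ is the number of vertices on a longest path ending at the class of $(c,u)$. Steps are read from the $a$- and $\mathit{wait}$-successors of a type. The pairs in (P) are read from $\mathit{guess}$-successors. These data determine steadiness, the basic steps, and $\kappa$.

\medskip\noindent\textbf{Step 3: Slots have bounded life.}
Form a graph on pairs $(t,j)$, where $j$ is a slot of $t$. Each edge of $H$ from $t$ to $t'$ contributes the arcs $(t,\kappa(j))\to(t',j)$. Arcs that enter or leave a vertex $(t,0)$ come from time edges.

We claim that no vertex $(t,0)$ lies on a cycle. Otherwise, start from a configuration of type $t$, with phase $u$, and follow the edges of the cycle $M+1$ times. The tracked slot always names $u$. Each round has positive integer duration. Actions occur only while the tracked slot is nonzero, and so never at phase $u$. At the end $u$ is named by a slot and is thus a mark, contradicting (W4).

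Let $\life(t,j)$ be the largest number of arcs into vertices $(t',0)$ on a path from $(t,j)$. By the claim it is at most $T$, and it is computable in polynomial time. It never increases along an arc, and it strictly decreases along an arc into some $(t',0)$.

\medskip\noindent\textbf{Step 4: Definition of $B$.}
The automaton has $N$ clocks and a location for each type $t$, with the propositions of $t$. Assign distinct clocks $x_{t,j}$ to the slots of $t$. A valuation $\nu$ \emph{encodes} a configuration $c$ of type $t$ if every slot $j$ satisfies
\[\lfloor\nu(x_{t,j})\rfloor=T-\life(t,j)\qquad\text{and}\qquad\tau(c)-\nu(x_{t,j})=u_j\ \text{ in }\Tt,\]
and all other clocks equal $T+2$.

Follow the time edges $t=t^0,t^1,\dots$ of $H$. They create no slots, and a transient type is followed by a steady one. Each crossing either removes slot $1$ or turns it into slot $0$, which decreases its life. So the sequence ends after $O(NT)$ steps.

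By Lemma~\ref{lem:wait}, a waiting configuration $c$ of type $t$ passes through \emph{stages} of types $t^0,t^1,\dots$ in this order. A transient stage is a single instant. A steady stage lasts until just before its first critical phase, or forever if it has none.

Let a valuation that encodes $c$ advance along with $c$. In stage $i$, each slot $j$ of $t^i$ is held by a clock determined by $t$, $i$ and $j$. The integer part of this clock has grown by one each time the slot became slot $0$, and at no other time. So it too is determined by $t$, $i$ and $j$, and by Step 3 it is at most $T-\life(t^i,j)$.

Consequently, every transient stage, and every finite right endpoint of a steady stage, is the instant at which a known clock has a known integer value of at most $T+1$. Along this delay, stage $i$ is therefore described by a clock constraint $g_{t,i}$, consisting of at most one lower and one upper bound. As the invariant of $t$ we take the upper bound of the last stage, if there is one. It admits exactly the delays that $c$ admits.

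For each $i$ and each $a$-edge of $H$ from $t^i$ to $t'$ with map $\kappa$, give $B$ an $a$-edge from $t$ to $t'$ with guard $g_{t,i}$ and the following update.
\begin{itemize}
\item If slot $\kappa(j)$ is held in stage $i$ by the clock $y$, with integer part $b$, put $x_{t',j}:=y+(T-\life(t',j)-b)$. The constant is nonnegative, because $b\le T-\life(t^i,\kappa(j))\le T-\life(t',j)$.
\item If $t'$ has a new slot $0$, put $x_{t',0}:=T-\life(t',0)$.
\item Set all other clocks to $T+2$.
\end{itemize}
The updated valuation encodes the target of the corresponding step of $A$.

The initial location is an extra copy of the type of $c_0$, entered with all clocks $0$. Since $X(c_0)=\{0\}$, this type has no slot other than possibly $0$. We construct its invariant and edges in the same way, starting from integer part $0$, and say that the zero valuation encodes $c_0$ there.

\medskip\noindent\textbf{Step 5: Correctness and cost.}
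Relate the state of $c+\delta$ to $(t,\nu+\delta)$ whenever $\nu$ encodes $c$ at location $t$ and $c+\delta$ exists. Related states have the same propositions and admit the same delays. If $c+\delta$ is in stage $i$, the enabled edges of $B$ are those built from the action edges leaving $t^i$. Each of these is realized by a step of $c+\delta$, and each action step of $c+\delta$ realizes one of them. The targets are related. Hence $B\sim A$.

All valuations with which a location is entered lie in one region, because the integer parts and the order of the slots are fixed. Guards and invariants have constants at most $T+1$, so this region has $O(NT)$ time successors. Thus $\reg(B)=O(NT^2)$. With Step 1, $\|B\|$ is polynomial in $|Q|$.

\medskip\noindent\textbf{Step 6: Removing updates.}
The locations of $B'$ also record a bijection $\rho$ from the clocks of $B$ to those of $B'$, and integer offsets $o(x)\ge0$, maintaining $x=\rho(x)+o(x)$. An assignment $x:=y+d$ only changes this record. No update of $B$ reads a clock twice, so the clocks it does not read can be reset and given to the assignments $x:=d$. Offsets stay at most $T+2$, as do all clock values just after an update. Guards and invariants are shifted by the offsets, and comparisons with negative numbers become true or false. The size grows by a factor of at most $N!\,(T+3)^N$, up to a polynomial. \qed
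\end{proof}

\section{Proof of Expressive Completeness}\label{a:complete}

Polyadic formulas are invariant under componentwise bisimilarity on arbitrary Kripke structures, by the induction in Lemma~\ref{lem:match}. We also use three standard facts about least fixpoint logic (LFP) on finite structures; see \cite{EF}.
\begin{itemize}
\item Inflationary inductions are expressible in LFP \cite{GS}.
\item On linearly ordered structures, LFP defines all polynomial-time properties \cite{Imm,Vardi}.
\item Every LFP sentence is equivalent to one of the form $\exists y\,[\mathrm{lfp}_{R,\bar x}\,\theta](y,\dots,y)$, where $\theta$ is first-order and positive in $R$ \cite{Imm}.
\end{itemize}

\begin{proof}[of Lemma~\ref{lem:otto}]
The argument is Otto's \cite{Otto}, except for the treatment of universal quantifiers. It suffices to define the class on structures in which all worlds are reachable and no two are bisimilar. Order the worlds by their propositions. Then refine repeatedly, comparing lexicographically, for each relation, the sets of current classes that contain a successor. This inflationary induction ends in a linear order, the \emph{canonical order}. So the class is defined by an LFP sentence with a constant for the root. Take it in the normal form above, with $\theta$ in negation normal form.

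Use one component for each first-order variable, a component $o$ that stays at the root, and a few auxiliary ones. Let $\Diamond_i$ and $\Box_i$ range over all relations. Equality is the closed formula $\mathit{Eq}(i,j)$ for bisimilarity, a single greatest fixpoint. An edge atom is $\{w\leftarrow i\}\dia{a}_w\mathit{Eq}(w,j)$. An atom $R(\dots)$ becomes $\{\sigma\}R$ for a suitable $\sigma$, and lfp becomes $\mu$. The quantifier $\exists x_i\,\chi$ becomes $\{i\leftarrow o\}\mu Y.(\chi\vee\Diamond_iY)$.

The dual translation of $\forall x_i$ would introduce alternation. Instead, for $\chi$ not depending on the auxiliary component $w$, put
\[\mathit{All}_i(\chi)=\{i\leftarrow o\}\{w\leftarrow o\}\,\mu Y.\bigl(\chi\wedge(\mathit{Eq}(w,f)\vee\Diamond_w\Box_iY)\bigr).\]
If component $f$ is at distance $D$ from the root, this says that $\chi$ holds for every $x_i$ within distance $D$. Indeed, $w$ can reach $f$ in $D$ steps and cannot reach it sooner. The distance $D$ is maximal exactly when the closed formula $\neg\exists y\,\mathit{All}_i(\neg\mathit{Eq}(i,y))$ holds. We choose such an $f$ by an outermost existential quantifier, and translate $\forall x_i$ by $\mathit{All}_i$.

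Apart from $\mathit{Eq}$, the result uses only least fixpoints, and it negates only closed formulas. So it is alternation-free. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:trans}]
A \emph{ruler} is a configuration that is reachable by actions alone and admits a positive delay. One exists exactly when time can pass. A ruler has phase $0$ and its finite clock values are integers, so it admits every short delay.

Reserve a component $g$ for a ruler and a scratch component $s$. Represent each world $(c,e,u,v)$ by a block of four components $i,\dots,i+3$. Only the phases of the last two matter. A rearrangement is then a substitution $\{\sigma\}$ inside the block, and equality of phases is $\equiv$. The proposition $p$ becomes $p_i$, and the remaining modalities become
\begin{align*}
\dia{a}\chi&\ \mapsto\ \dia{a}_i\chi,\\
\dia{\mathit{wait}}\chi&\ \mapsto\ z_i.\exists^i(0<z_i<1\wedge\chi),\\
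\dia{\mathit{guess}}\chi&\ \mapsto\ \{i+3\leftarrow g\}\,z_{i+3}.\exists^{i+3}(z_{i+3}<1\wedge\chi).
\end{align*}
Reading phases as numbers in $[0,1)$, the phase of $j$ is at most that of $j'$ exactly when
\[\{s\leftarrow g\}\,z_s.\exists^s\bigl(s\equiv j\wedge\exists^s(s\equiv j'\wedge z_s<1)\bigr).\]
Cyclic order is a Boolean combination of such comparisons. Substitutions of $\varphi$ act on whole blocks. Boolean operators and fixpoints are unchanged.

Let $\varphi^*$ be the result. None of its operations changes $g$. By induction on formulas and approximants, whenever $g$ holds a ruler, $\varphi^*$ holds exactly when $\varphi$ holds at the represented worlds. Put
\[\widehat\varphi=\mu Y.\Bigl(\bigl(z_g.\exists^g(z_g>0)\bigr)\wedge\varphi^*\ \vee\ \textstyle\bigvee_a\dia{a}_gY\Bigr),\]
where $\wedge$ binds more tightly than $\vee$. This formula moves $g$ to a ruler while all blocks still represent the root of $\Kk(A)$, which is bisimilar to the root of $Q(A)$. The translations of the modalities contain no fixpoints and $\varphi^*$ is closed, so no alternation is added. \qed
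\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Clearly (3) implies (2), and (2) implies (1) by Lemma~\ref{lem:upper}. Assume (1).

\medskip\noindent\textbf{Case 1: Time can pass.}
Consider the following algorithm on finite rooted Kripke structures over the signature of $\Kk(A)$. It computes the reachable bisimulation quotient and numbers it by the canonical order. It then runs the algorithm of Theorem~\ref{thm:recon}, producing $B$ if $\mathcal C=\UTA$ and $B'$ if $\mathcal C=\TA_n$. Finally it decides whether the output is in $P$.

On input $Q(A)$ with $A\in\mathcal C$, the output lies in $\mathcal C$, is timed bisimilar to $A$, and has cost polynomial in $|Q(A)|$. For $\TA_n$ this uses $N\le n$. So the algorithm decides whether $A\in P$ within a fixed polynomial time bound. On all inputs, let it reject if it fails or exceeds that bound.

The accepted class is decidable in polynomial time. It is bisimulation-closed, because the computation depends only on the canonically numbered quotient. Lemma~\ref{lem:otto} gives a formula $\varphi$ for it. By Lemma~\ref{lem:trans}, $\widehat\varphi$ defines the members of $P$ in which time can pass.

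\medskip\noindent\textbf{Case 2: Time cannot pass.}
Regard a finite rooted Kripke structure over $\Sigma$ and $AP$ as an ordinary one-clock automaton with invariant $x\le0$ everywhere. Its cost is polynomial in its size. The structures that belong to $P$ in this way form a bisimulation-closed polynomial-time class, so Lemma~\ref{lem:otto} gives a formula $\varphi_0$ for them. If time cannot pass in $A$, then $A$ is timed bisimilar to the finite structure formed by its reachable states. Hence $A\in P$ if and only if $A\models\varphi_0$.

\medskip
The formula $\widehat{\mathit{true}}$ says that time can pass. So $\widehat\varphi\vee(\neg\widehat{\mathit{true}}\wedge\varphi_0)$ defines $P$, and it has the form required in (3). \qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:char} and~\ref{cor:min}]
By Lemma~\ref{lem:Q} and Theorem~\ref{thm:recon}, $A\sim A'$ if and only if $Q(A)$ and $Q(A')$ are isomorphic. A finite rooted Kripke structure has a characteristic formula of dimension one that uses only greatest fixpoints \cite{SI}. If time can pass in $A$, apply Lemma~\ref{lem:trans} to the characteristic formula of $Q(A)$. Otherwise, conjoin $\neg\widehat{\mathit{true}}$ with the characteristic formula of the reachable states of $A$.

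For Corollary~\ref{cor:min}, compute $Q(A)$ and then $B'$. Since $\|A\|\le2^{|A|^{O(1)}}$ and $N\le|A|$, this takes time $2^{|A|^{O(1)}}$. Every $A'\sim A$ has the same quotient, and so has at least $N$ clocks. \qed
\end{proof}

\section{Proof of the Lower Bound on Freeze Clocks}\label{a:lower}

\begin{proof}[of Theorem~\ref{thm:lower}]
In this proof we use exact clock values rather than $\infty$. Let $q=2k+2$, and let $F$ be a set of functions from $\{1,\dots,q\}$ to itself. Define an automaton with clocks $x_0,\dots,x_q$, initial location $l_0$, no invariants and no propositions. For $f\in F$ and $1\le j\le q$ it has these edges:
\begin{itemize}
\item $l_{j-1}\xrightarrow{a}l_j$, with guard $x_{j-1}>0\wedge x_0<1$, resetting $x_j$;
\item $l_q\xrightarrow{a}(f,1)$, with guard $x_q>0\wedge x_0<1$;
\item $(f,j)\xrightarrow{a}(f,j+1)$ if $j<q$, and $(f,j)\xrightarrow{b}m_{f(j)}$, both with guard $x_0<1$;
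\item $m_j\xrightarrow{a}\mathit{stop}$, with guard $x_j=1$.
\end{itemize}
At every reachable state with location $(f,j)$ we have $0<x_q<\dots<x_1<x_0$. For $1\le i<q$, let $f_i$ be the identity except that $f_i(i+1)=i$. The automaton $A_k$ uses $F=\{f_1,\dots,f_{q-1}\}$. The automaton $B_k$ uses these functions and the identity $\mathit{id}$.

\medskip\noindent\textbf{Separation.}
With $\mathit{Bis}$ from Example~\ref{ex:bis}, put
\begin{align*}
\mathit{Tie}&=\{2\leftarrow1\}\dia{b}_1\dia{a}_2\dia{b}_2\mathit{Bis},\\
\mathit{Sep}&=\mu Y.\ \neg\mathit{Tie}\wedge\bigl((\dia{b}_1\mathit{true}\wedge[a]_1\mathit{false})\vee\dia{a}_1Y\vee\exists^1Y\bigr).
\end{align*}
In these automata, $\mathit{Sep}$ asks for a run that avoids $\mathit{Tie}$ and reaches some $(f,q)$ with $x_0<1$. A run to $(f_i,q)$ passes through $(f_i,i)$, where both $b$ and $ab$ lead to $m_i$, so $\mathit{Tie}$ holds. Hence $A_k\not\models\mathit{Sep}$. At $(\mathit{id},j)$ they lead to $m_j$ and $m_{j+1}$, which enable $a$ after different delays. Hence $B_k\models\mathit{Sep}$.

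\medskip\noindent\textbf{Indistinguishability.}
Consider the extended configurations with $k$ freeze clocks $\bar z$ that are reachable by steps and freeze resets. In these, no freeze clock exceeds $x_0$. Ignoring phases, relate a configuration of $A_k$ to one of $B_k$ in three cases.
\begin{enumerate}
\item They have the same location and the same values of all clocks.
\item They have locations $(f_i,j)$ and $(\mathit{id},j)$ and the same values of all clocks. Moreover, either $x_0\ge1$ or no freeze clock has its value in $[x_{i+1},x_i]$.
\item For some $i$, they have locations $m_i$ and $m_{i+1}$, or both are at $\mathit{stop}$. Moreover, $(x_i,\bar z)$ in the first and $(x_{i+1},\bar z)$ in the second have the same integer parts, and the same order among $0$ and their fractional parts.
\end{enumerate}
We check that this is a matching. Related configurations agree on freeze-clock constraints. Resets preserve each case; in case 2 this uses $x_{i+1}>0$. Delays are matched by equal delays in cases 1 and 2. In case 3, a warp maps the one tuple of clock values to the other, and (W1) matches the delays.

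It remains to match actions. In case 1, the only step that cannot be copied is the step of $B_k$ to $(\mathit{id},1)$. There are $2k+1$ intervals $[x_{i+1},x_i]$, and each freeze value lies in at most two of them. So some interval contains no freeze value, and the step to the corresponding $(f_i,1)$ gives case 2.

In case 2, no action is enabled if $x_0\ge1$. Otherwise $a$-steps preserve the case, and $b$-steps with $j\ne i+1$ give case 1. The $b$-steps with $j=i+1$ lead to $m_i$ and $m_{i+1}$. All clock values are below $1$, both $x_i$ and $x_{i+1}$ are positive, and no freeze value lies in $[x_{i+1},x_i]$. So case 3 holds. In case 3, the action $a$ is enabled on both sides or on neither, and it preserves the case.

The initial configurations are related, so Lemma~\ref{lem:match} shows that $A_k$ and $B_k$ agree on the stated formulas. By Lemma~\ref{lem:upper}, $\mathit{Sep}$ defines a behavioral property decidable in time polynomial in $\|A\|$. No phase-free formula defines it, since each has only finitely many freeze clocks. \qed
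\end{proof}

\end{document}
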